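# Parallel Matching in General Graphs in Less Than Square-Root Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg, Plotkin, and Vaidya showed that a maximum matching in a bipartite graph can be found deterministically in $O(n^{2/3}\log^3 n)$ parallel time. The bipartite problem has since been placed in NC, but the question remains open for general graphs. We prove that, for an absolute constant $\gamma>0$, a maximum cardinality matching in an arbitrary graph can be found deterministically in $O(n^{1/2-\gamma})$ time with polynomially many processors. This is polynomially below the $\sqrt n$ phases of the shortest augmenting path method. The constant $\gamma$ is small and the processor polynomial is large. The main ingredient is a decomposition of the graph into regions where long augmenting paths reduce to bipartite matching, and regions that no nearly tight Tutte set breaks into small pieces.

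**Keywords:** Non-bipartite matching, augmenting paths, graph decomposition, parallel algorithms.

## 1 Introduction

The main theorem of Goldberg, Plotkin, and Vaidya [GPV88] is a deterministic $O(n^{2/3}\log^3 n)$-time parallel algorithm for bipartite matching. That problem was later placed in quasi-NC [FGT16], and recently in NC by Chatterjee, Ghosh, Gurjar, Raj, and Thierauf [CGG+26] (see also [KS26]). For general graphs, the published polylogarithmic-time algorithms need randomness [KUW86, MVV87] or quasi-polynomially many processors [ST17]. The shortest augmenting path method [HK73, MV80] needs neither, but it can take $\Theta(\sqrt n)$ phases. We know of no earlier deterministic algorithm for general graphs with polynomially many processors and running time $o(\sqrt n)$.

We use the following notation. The input is a graph $G=(V,E)$ with $n$ vertices. Given a matching $M$, an unmatched vertex is *exposed*, and $\bar v$ is the mate of a matched vertex $v$. All paths are simple. An *even path* is an alternating path of even length that starts at an exposed vertex. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. The number of odd components of a graph $H$ is $\operatorname{odd}(H)$.

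All algorithms are deterministic and run on a CRCW PRAM with $n^{O(1)}$ processors. We address one problem.

**Maximum matching in general graphs.** We find a maximum cardinality matching in $O(n^{1/2-\gamma})$ time, for an absolute constant $\gamma>0$ (Theorem 5.2). This removes the bipartiteness assumption of [GPV88] and lowers the exponent below $1/2$. We use far more processors than [GPV88], and we do not optimize $\gamma$. For bipartite graphs [CGG+26] remains faster, and we do not decide whether general matching is in NC.

The idea is to declare most edges free, so that the number of phases depends only on the remaining edges. Long free stretches are handled by bipartite matching. In some regions this is impossible, and their edges have to be charged during the run. The decomposition guarantees that these regions cannot delay many paths for long.

We rely on two algorithms from the literature.

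- A maximum matching in a bipartite graph can be found in NC [CGG+26].
- For polynomially bounded positive integer weights, a matching of at least $1-\alpha$ times the maximum weight in a general graph can be found in $\operatorname{poly}(1/\alpha,\log n)$ time [HS23].

We also use maximal matching in NC [IS86], the Gallai–Edmonds decomposition, and the Tutte–Berge formula [LP86]. The formula says that a maximum matching of $H$ misses $\max_A(\operatorname{odd}(H-A)-|A|)$ vertices. An inclusion-maximal maximizer $A$ leaves only factor-critical components. Expansion has been used before to shorten augmenting paths, for flows in [BBST24] and for non-bipartite matching in [CL17]. Other borrowed ideas are credited where they appear.

Section 2 proves two subroutines. Section 3 uses them to augment along many cheapest paths at once. Section 4 constructs the decomposition, and Section 5 gives the algorithm.

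## 2 Two Subroutines

### 2.1 Cheapest Alternating Paths

**Lemma 2.1.** *Let $M$ be a matching whose edges have cost zero, and let the other edges have polynomially bounded nonnegative integer costs. A cheapest augmenting path, and a cheapest even path to each vertex, can be found in NC whenever they exist.*

*Proof:* Let $H$ be the graph induced by the matched vertices. By trying all edges at exposed vertices, it suffices to find, for all $s\ne t$ in $H$, a cheapest alternating $s$–$t$ path that begins and ends with edges of $M$.

Break ties by scaling up the costs and adding $2^i$ to the $i$th edge outside $M$. If $H-R$ has a perfect matching, it now has a unique cheapest one, $N_R$. This matching is determined by $R$ and $N_R\setminus M$. The required path is $N_{\{s,t\}}\triangle M$.

For each $R$ with $|R|\le18$, the algorithm stores the cheapest known set of edges outside $M$ that extends, by edges of $M$, to a perfect matching of $H-R$. In each round it tries, for every $R$, all unions of at most two stored sets and at most three further edges. We show that $O(\log n)$ rounds suffice.

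Add vertices $s',t'$, edges $ss',tt'$ of cost zero, and an edge $s't'$ that costs as much as $N_{\{s,t\}}$. Then $M_1=M+s't'$ and $M_2=N_{\{s,t\}}+ss'+tt'$ are both cheapest perfect matchings, and $C=M_1\triangle M_2$ is a cycle. Take an optimal dual solution of the odd-cut linear program whose positive odd sets form a laminar family [Edm65, CM78]. Both matchings consist of tight edges, and each has exactly one edge leaving each set of the family.

Form a convex polygon whose corners are the edges of $C$, in order. If $C$ crosses a set of the family, it does so by one edge of $M_1$ and one of $M_2$. Join these two corners. By laminarity these chords do not cross, so they extend to a triangulation. Its dual tree has maximum degree three.

Let $S$ be a subtree with at most four tree edges leaving it, and let $X$ be the set of at most eight corners on the corresponding diagonals. Among the corners of triangles of $S$, let $I$ be those in $M_1$ and let $J(S)$ be those in $M_2\setminus X$. A corner of $S$ outside $X$ has all its triangles in $S$. It follows that $N=(M_1\setminus I)\cup J(S)$ is a matching, that it misses only endpoints of edges in $X$, and that it has at most one edge leaving each set of the family.

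By parity, every matching with the same vertex set as $N$ has at least as many edges leaving each set. As the edges of $N$ are tight, $N$ is cheapest on its vertex set. Hence $J(S)\cap E(H)=N_R\setminus M$ for some $R$ with $|R|\le18$.

If a tree edge splits $S$ into $S_1$ and $S_2$, then $J(S)$ is the union of $J(S_1)$, $J(S_2)$, and at most two corners. A subtree with at most three leaving edges can be split into pieces of at most $3/4$ its size. A subtree with four can be split into pieces with three each. Thus $O(\log n)$ levels of splitting reduce the whole tree to single triangles. By induction on the levels, the algorithm stores $J(S)\cap E(H)$ for all these subtrees. For the whole tree, this set is $N_{\{s,t\}}\setminus M$. ∎

In particular, the Gallai–Edmonds decomposition can be computed in NC from a maximum matching.

### 2.2 Independent Subspaces

For subspaces $L_1,\dots,L_N$ of a finite-dimensional real space and $t\ge1$, define
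$$\phi(t)=\min_K\Big(\frac{\dim K}{t}+\frac1N\sum_i\dim\frac{L_i+K}{K}\Big),$$
where $K$ ranges over subspaces. The function $\phi$ is nonincreasing, and $\phi(1)$ is the average of $\dim L_i$.

Let $N$ be prime. For $u\le N$, let $r(u)$ be the average of $\frac1u\dim\sum_{i\in J}L_i$ over all progressions $J=\{b,b+a,\dots,b+(u-1)a\}$ in $\mathbb Z_N$ with $a\neq0$. The next proof uses scaling in the manner of [For02, Gur04]. Over finite fields, pairwise independence does not give such a bound [DKP23].

**Lemma 2.2.** *For all $t$ and $u$, $\;r(u)\ge\phi(t)/(1+u/t)$.*

*Proof:* Let the columns of $B_i$ be an orthonormal basis of $L_i$. Put $p=t/N$ and fix $\eta>0$. Brouwer's theorem, applied on $\{0\preceq X\preceq I/\eta\}$, gives a positive definite $X$ with
$$X^{-1}=\eta I+p\sum_iB_iY_iB_i^T,\qquad Y_i=(\eta I+B_i^TXB_i)^{-1}.$$
The matrices $A_i=X^{1/2}B_iY_iB_i^TX^{1/2}$ satisfy $0\preceq A_i\preceq I$ and $p\sum A_i=I-\eta X$. Let $\psi=p\sum\operatorname{tr}A_i$.

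Let $\kappa=u/t$, and let $Z=\sum_{i\in J}A_i$ for a random progression $J$. An index lies in $J$ with probability $\kappa p$, and two distinct indices do so with probability at most $(\kappa p)^2$. So $\mathbb E\operatorname{tr}Z=\kappa\psi$ and $\mathbb E\operatorname{tr}Z^2\le(\kappa+\kappa^2)\psi$. The inequality $\operatorname{rank}Z\ge2\alpha\operatorname{tr}Z-\alpha^2\operatorname{tr}Z^2$, with $\alpha=1/(1+\kappa)$, gives $u\,r(u)\ge\kappa\psi/(1+\kappa)$.

It remains to bound $\psi$. Let $\eta\to0$ along a sequence on which the eigenvectors of $X$ and of each $B_i^TXB_i$ converge, and their eigenvalues converge in $[0,\infty]$. Let $\Pi$ project onto the eigenvectors of $X$ with bounded eigenvalues, and let $K$ be the limit of its range. Then $\operatorname{tr}(\Pi\,p\sum A_i)\to\dim K$.

Let $y$ be a unit eigenvector of $B_i^TXB_i$ with eigenvalue $\sigma$. It contributes $\frac{\sigma}{\sigma+\eta}qq^T$ to $A_i$, where $q=X^{1/2}B_iy/\sqrt\sigma$ is a unit vector. If $\sigma\to\infty$, then $\Pi q\to0$. If $\sigma$ is bounded, the limit of $B_iy$ lies in $K$. Therefore $\operatorname{tr}((I-\Pi)A_i)\ge\dim((L_i+K)/K)-o(1)$. Adding the two estimates gives $\psi\ge t\phi(t)-o(1)$. ∎

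**Lemma 2.3.** *Suppose we are given $m$ nonzero real subspaces of dimension at most four, and the dimension of any sum of them can be computed in NC. Let $s$ be a power of two, with $m,s\le n^{O(1)}$. In NC we can find either*

1. *at least $s/2$ of the subspaces whose sum is direct, or*
2. *$O(s\log^4n)$ of them whose sum meets at least $m/32$ of the subspaces nontrivially.*

*Proof:* Put $\alpha=1/(8\log_2(32s))$ and $u^*=2^{15}s/\alpha^2$. List the subspaces cyclically in $N$ positions, where $N\ge\max(m,u^*)$ is a polynomially bounded prime. Let $d$ be their average dimension in this list. We maintain a set $S$ of subspaces, initially empty, and evaluate $r$ and $\phi$ modulo its sum.

If $r(1)<d-1/4$, the sum of $S$ meets at least $N/16$ listed subspaces, and hence at least $m/32$ of the given ones. We return $S$.

If $r(s)\ge d-1/2$, some progression of length $s$ satisfies $\sum\dim L_i-\dim\sum L_i\le s/2$ for the original subspaces. We return its members that meet the sum of their predecessors trivially.

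Otherwise we add to $S$ the progression of length $u^*$ that minimizes $\Phi=r(1)+r(2)+r(4)+\dots+r(s)$. We claim that $\Phi$ drops by at least $\alpha/2$. Since $\Phi=O(\log n)$, this happens $O(\log^2n)$ times, and the lemma follows.

By Lemma 2.2, $\phi(32s)\le r(s)+1/8\le\phi(1)-1/8$. So $\phi(t)-\phi(2t)\ge\alpha$ for some power of two $t\le16s$. Let $K$ attain $\phi(2t)$, and let $a$ be the average of $\dim((L_i+K)/K)$. Then $\dim K\le8t$ and $\phi(t)\ge a+\alpha$. Let $u$ be the largest power of two not exceeding $\max(1,\alpha t/16)$. Lemma 2.2, or the equality $r(1)=\phi(1)$ when $u=1$, gives $r(u)\ge a+3\alpha/4$.

By the optimality of $K$, the value of $\phi(2t)$ for the subspaces $L_i\cap K$ of $K$ is $\dim K/(2t)$. Apply Lemma 2.2 to these subspaces. Some progression of length $u^*$ spans all but $2t\dim K/u^*\le16t^2/u^*$ dimensions of $K$. After it is added, $r(u)\le a+16t^2/(uu^*)\le a+\alpha/4$. No term of $\Phi$ increases, which proves the claim. ∎

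## 3 Augmenting Along Cheapest Paths

From now on, each edge is *free* or *paid*. The *cost* of a path is its number of paid edges, matched or not. We write $\ell$ for the least cost of an augmenting path. Edges at exposed vertices will always be paid, so $\ell>0$.

A *layout* for $M$ consists of the paid edges, a set $U\subseteq V$, and a partition of $V\setminus U$ into *parts*, such that:

- **(a)** every edge between two different parts is paid;
- **(b)** no free edge of $M$ lies inside $U$, and each part is joined to $U$ by at most one free edge of $M$.

### 3.1 Edmonds' Search

As in [Gab17], we describe cheapest paths by Edmonds' primal-dual search [Edm65]. The search is used only in the proofs.

Put $c=0$ on $M$. For $uv\notin M$, let $c(uv)$ be $1$ if $uv$ is paid and $0$ otherwise, plus $1/2$ for each of $u,v$ that lies on a paid edge of $M$. Thus $c\le2$. The value $c(P)$ equals the cost of $P$ for an augmenting path, and is at most the cost for an even path. Let $d(v)$ be the least $c(P)$ over even paths $P$ to $v$.

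The search starts with $y=z=0$ and maintains
$$\operatorname{slack}(uv)=c(uv)-y(u)-y(v)+\sum_{B\ni u,v}z(B)\ge0,$$
with equality on $M$. Using tight edges, it grows an alternating forest from all exposed vertices and shrinks blossoms. Between these steps time passes. Then $y$ rises at rate one on outer vertices and falls at rate one on inner vertices, and $z$ rises at rate two on maximal nontrivial blossoms. No blossom is ever expanded.

The *state at time* $t>0$ is taken before any steps that become possible at that instant. Unless stated otherwise, a *blossom* is a maximal outer one, possibly a single vertex.

For a matching $N$, let $\operatorname{def}_N(B)=(|B|-1)/2-|N\cap E(B)|\ge0$. Summing slacks over $N$ and over $M$ gives
$$c(N)=y(V(N))-y(V(M))+\operatorname{slack}(N)+\sum_Bz(B)\operatorname{def}_N(B),\tag{1}$$
where the sum includes nested blossoms. For a path $P$ given by the forest and its blossoms, the last two terms vanish for $N=M\triangle P$. So the search finds an augmenting path at time $\ell/2$. At each time $0<t\le\ell/2$ the following hold.

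- **(S1)** We have $|y|\le t$, with $y=t$ on exposed vertices. The value $y$ is positive on bases, negative on inner vertices, and zero on unlabeled vertices.
- **(S2)** Every nontrivial blossom has $z>0$, and every tight edge at an inner vertex leads to an outer vertex. Both hold because the last dual change had positive duration.
- **(S3)** We have $d(v)\ge t-y(v)$, with equality for outer $v$. A cheapest even path $P$ to an outer vertex enters its blossom $B$ at the base and stays there. Indeed, (1) gives $\operatorname{def}_{M\triangle P}(B)=0$, so no edge of $M\triangle P$ leaves $B$.

Lemma 2.1 recovers the state at time $\ell/2$ in NC. By (S1)–(S3), a matched vertex $v$ is outer and not a base exactly when $d(v)+d(\bar v)<\ell$. Among the other vertices, the bases are those with $d(v)<\ell/2$, and the inner vertices are their mates. The base of an outer vertex is the last base on a cheapest even path to it. This determines the blossoms, the values $y$, and the tight edges outside blossoms.

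### 3.2 Finding Many Paths

**Lemma 3.1.** *There is a $\lambda=O(\log^5n)$ with the following property. Given a layout for a non-maximum matching, we can find in NC some number $j\ge1$ of disjoint cheapest augmenting paths, and a list of at most $\lambda j$ parts. Every family of disjoint cheapest augmenting paths that uses no free edge inside a listed part has at most $\lambda j$ members.*

*Proof:* Take the state at time $\ell/2$. Let $\hat G$ be the graph of tight edges with the blossoms contracted.

*Rows and cells.* Consider the tight graph on the unlabeled vertices. Remove the set $U'$ of its vertices in $U$ whose matching edge is free, and call the remaining components *cells*. A paid edge of $M$ is a cell by itself. Every other cell lies in one part by (a), and has at most one edge of $M$ leaving it by (b).

Apply the Gallai–Edmonds decomposition to each odd cell. Move its Tutte set into $U'$, and replace the cell by the remaining components. Now every odd cell is factor-critical and is matched to $U'$ by one edge. Every even cell is matched internally.

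The *rows* are the blossoms and the vertices of $U'$. The *columns* are the inner vertices and the odd cells. Every tight edge leaving a cell or an inner vertex goes to a row. Let $\Lambda$ be the bipartite graph of tight edges between rows and columns. The matching $M$ covers all columns.

Call a matching of $\hat G$ *complete* if it misses only rows. By (1), augmenting along disjoint cheapest paths gives a complete matching. Conversely, a complete matching lifts, through the paths in (S3), to a matching $N$ of $G$ for which the last two terms of (1) vanish. These terms also vanish for $M\triangle P$, for each component $P$ of $M\triangle N$, because no component can increase the number of matching edges in a blossom, nested or not. Hence $M\triangle N$ contains at least $|N|-|M|$ cheapest augmenting paths.

*Turns.* A *turn* is one of the following:

- a tight edge between two rows;
- an even cell with tight edges from two distinct rows;
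- an odd cell with tight edges from three distinct rows.

In the last two cases, the edges must have distinct ends in the cell, and the rest of the cell must have a tight perfect matching. We list all turns in NC, since each test needs at most two augmentations.

A family of turns with disjoint rows and distinct cells is *realizable* if $\Lambda$, with these rows and cells removed, has a matching that covers the remaining columns. A realizable family of $j$ turns gives a complete matching with $j$ more edges than $M$ has in $\hat G$, and hence $j$ paths. Conversely, counting covered rows shows that a complete matching with one extra edge contains exactly one turn, and that this turn is realizable.

Call a set $D$ of rows *independent* if $\Lambda-D$ has a matching covering all columns. This defines the dual of a transversal matroid. It is representable over the reals [Oxl11], and its ranks are computable by bipartite matching.

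Given an independent set $D$ and a set $\mathcal Y$ of cells, call a turn *live* if it is realizable in $\Lambda-D$ and has no cell in $\mathcal Y$. Any two rows of a live turn are independent modulo $D$, since an odd cell can be matched to the third row. Associate with a live turn the span of its rows modulo $D$, together with a new coordinate direction for its cell, if it has one.

*Live turns whose subspaces have a direct sum form a realizable family.* Their rows are disjoint and their cells are distinct. Work in $\Lambda-D$. Choose two rows from each turn whose three rows are dependent, and all rows from each other turn. The chosen rows are independent, so some matching covers all columns and avoids them.

Consider a dependent triple $\rho$ with cell $Y$. By Hall's theorem, some set $Z$ of columns has a neighborhood $\Lambda(Z)$ with $|\Lambda(Z)\setminus\rho|<|Z|$. Liveness gives $Y\in Z$. As all pairs in $\rho$ are independent, $\rho\subseteq\Lambda(Z)$ and $|\Lambda(Z)|=|Z|+2$.

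So our matching maps $Z$ onto $\Lambda(Z)$ minus the two chosen rows. No other chosen row lies in $\Lambda(Z)$, and hence no other turn has its cell in $Z$. By liveness, we can rematch $Z-Y$ into $\Lambda(Z)\setminus\rho$. This frees the third row and covers no new row. Doing this for each dependent triple, one after another, proves the claim.

*If no turn is live, at most $|D|$ disjoint cheapest paths avoid all edges inside the cells of $\mathcal Y$.* Suppose there are more, and let $N$ be the complete matching they give. Extend a matching of $\Lambda-D$ that covers the columns to a complete matching $N_D$. Then $N\triangle N_D$ contains an $N_D$-augmenting path $P$ with no end in $D$.

Both $N$ and $N_D$ have the least possible number of edges leaving each cell of $\mathcal Y$. No component of $N\triangle N_D$ can lower this number, so none raises it. Hence the turn of $N_D\triangle P$ is live, a contradiction.

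*The algorithm.* Fix a power of two $s$, and start with $D=\mathcal Y=\emptyset$. Apply Lemma 2.3 to the live turns. Its first outcome gives at least $s/2$ paths, and we say that $s$ *succeeds*. In its second outcome, extend $D$ to span the rows of the returned turns, add their cells to $\mathcal Y$, and repeat.

In each repetition, at least $1/32$ of the live turns die or lose rank. The total rank of the rows of live turns, summed over the turns, therefore falls by a constant factor. So either $s$ succeeds, or no turn is live after $O(\log n)$ repetitions and $|D|+|\mathcal Y|=O(s\log^5n)$.

The value $s=1$ succeeds, and no $s>n$ does. Take the least $s$ that fails. Return the paths found for $s/2$, and list the parts containing the cells of $\mathcal Y$ found for $s$. Cells that are single paid edges need not be listed, since each lies on at most one path of a disjoint family. ∎

### 3.3 The Augment Procedure

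Figure 1 shows the procedure. A *phase* is a maximal sequence of iterations with the same value of $\ell$. To *charge* a part is to make all edges inside it paid.

```
procedure Augment(M, layout);
  repeat
    if a new phase begins then μ := n; β := 0;
    find j paths and a list of parts by Lemma 3.1;
    if λj ≤ μ/2 and j ≤ β then
      charge the listed parts; μ := λj;
    else
      augment along the j paths; μ := μ − j; β := β + j;
      restore (b) by making as few edges of M paid as possible;
  until stopped;
end.
```
Figure 1: The *Augment* procedure.

**Lemma 3.2.** *The value $\ell$ never decreases, and each phase takes polylogarithmic time. After $J$ augmentations along paths of cost at most $L$, at most $\lambda J\log_2n$ parts have been charged, and at most $4(L+1)J$ edges have been made paid to restore (b).*

*Proof:* We first use the argument of [HK73]. Suppose that after augmenting along $j$ cheapest paths there are $i\ge1$ disjoint augmenting paths of cost $\ell'$. The union of the two families contains $i+j$ disjoint augmenting paths for the old matching, of total cost at most $j\ell+i\ell'$. So $\ell'\ge\ell$, and in case of equality all these paths are cheapest. Making edges paid never lowers a cost. Thus $\mu$ always bounds the number of disjoint augmenting paths of cost $\ell$.

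A charging iteration halves $\mu$ and charges at most $\lambda\beta$ parts. Any other iteration more than doubles $\beta$ or lowers $\mu$ by a factor $1-1/(2\lambda)$. This bounds the length of a phase and the number of charged parts.

For the last claim, the paid edges cut a path into at most $L+1$ free segments. Cut a segment into pieces at its vertices in $U$. By (a), each piece meets at most one part. By (b), no piece between two vertices of $U$ both begins and ends with an edge of $M$. By alternation, at most one such piece both begins and ends with an edge outside $M$.

After the augmentation, that piece creates at most two violations of (b), and the two end pieces create at most one each. Every other piece leaves unchanged the number of free matching edges between its part and $U$. ∎

## 4 The Decomposition

Let $g=\lceil n^{\gamma_0}\rceil$ for a constant $0<\gamma_0\le1/400$, and assume that $n$ is large. Put
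$$w_0=g^8,\qquad w_1=g^{10},\qquad \tau=g^{25},\qquad w_2=g^{38},\qquad \varepsilon=g^{-152}.$$
In this section $G$ has a perfect matching, and $M$ misses $2k$ vertices, where $k\le\varepsilon n/g$. We construct a layout for $M$ in time $g^{O(1)}$, with an absolute constant in the exponent.

### 4.1 Clusters

A *pairing* is a matching of $G$ completed to a perfect matching on $V$ by at most $\varepsilon n$ *fake* edges. The following construction adapts the cut-matching game [KRV09] and its entropy potential [KKOV07]. Here each move must be a nearly perfect matching of $G$ itself.

**Lemma 4.1.** *In time $g^{O(1)}$ we can find pairings $N_1\supseteq M,N_2,\dots,N_T$ with $T\le g^6$, and a partition of $V$ into clusters, with the following properties. Let $\Gamma$ be the multigraph $N_1+\dots+N_T$.*

1. *Every matching of $G$ at least as large as $M$ has at most $4n/g$ edges between clusters.*
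2. *For every map $f$ from $V$ to a metric space, there are vertices $v_Q\in Q$, one for each cluster $Q$, such that*
$$\sum_Q\sum_{v\in Q}\operatorname{dist}(f(v),f(v_Q))\le3\sum_{uv\in\Gamma}\operatorname{dist}(f(u),f(v)).$$

*Proof:* Give each vertex $v$ a distribution $p_v$ on $V$, initially concentrated at $v$. To *apply* a pairing, replace both $p_u$ and $p_v$ by their average, for each of its edges $uv$. First apply $N_1$.

Call an edge $uv$ *far* if $\|p_u-p_v\|_1>g^{-2}$. Give far edges weight $1/\varepsilon+1$ and other edges weight $1/\varepsilon$. By [HS23], find a matching whose weight is within $n/g$ of the maximum. Comparison with a perfect matching shows that it has at least $n/2-\varepsilon n$ edges. If it has at least $n/g$ far edges, complete it to a pairing, apply it, and repeat. Otherwise stop. Since $k/\varepsilon\le n/g$, every matching at least as large as $M$ then has at most $3n/g$ far edges.

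By Pinsker's inequality, averaging $p_u$ and $p_v$ raises their total entropy by at least $\|p_u-p_v\|_1^2/4$. The total entropy of all the distributions is at most $n\ln n$, so $T\le g^6$.

Next, decompose the graph of edges that are not far, following [RG20]. Label each vertex with its own $b$-bit name, where $b=\lceil\log_2n\rceil$. For each bit in turn, run breadth-first search in the surviving graph from all vertices whose label has a zero in that bit. Delete the smallest of layers $1,\dots,bg$, and give each vertex in an earlier layer the label of a nearest source.

After $i$ steps, the labels in each component agree in their first $i$ bits. At the end, at most $n/g$ vertices have been deleted. Each survivor is within distance $b^2g$ of the vertex named by its label, in the graph before the deletions. The clusters are the surviving components and the deleted single vertices. Property 1 follows. Also, $\|p_u-p_v\|_1\le1/2$ within a cluster.

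Put $e_v=\sum_wp_v(w)\operatorname{dist}(f(v),f(w))$. Averaging along $uv$ raises $e_u+e_v$ by at most $\operatorname{dist}(f(u),f(v))$, so $\sum_ve_v$ is at most the sum over $\Gamma$ in property 2. Two distributions in a cluster have common mass at least $3/4$, so $\frac34\operatorname{dist}(f(u),f(v))\le e_u+e_v$ there. Choose $v_Q$ to minimize $e_v$ on $Q$. ∎

### 4.2 Splitting Clusters

Let $V'$ be the union of the components of $\Gamma$ with more than $w_2$ vertices. By property 2, each cluster lies in one component of $\Gamma$. So every cluster with more than $w_2$ vertices lies in $V'$. We try to split these clusters along an unknown Tutte set. The plan is to guess one vertex of the set and to reach the others by a walk.

**Blocks.** For each $w\in V'$, fix a set $K_w\ni w$ of $w_2+1$ vertices that is connected in $\Gamma$. Let $S(v)$ consist of those $w\in V'$ for which $K_w$ contains a vertex within distance $w_2$ of $v$ in one of the graphs $N_1\cup N_i$. These graphs have maximum degree two, so each vertex lies in $O(Tw_2^2)$ of the sets $S(v)$.

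For a matched vertex $u\in V'$, consider the vertices reachable from $\bar u$ by even paths in $G[S(\bar u)]-u$. Let $X(u)$ be the component containing $\bar u$ in the subgraph of $G$ that they induce. The *block* of $u$ is $\{u\}\cup X(u)$. If exactly one edge of $N_i$ leaves $X(u)$, let $\pi_i(u)$ be its outside end.

**The walk.** From $u$, choose $i\in\{1,\dots,T\}$ uniformly and move to $\pi_i(u)$. The walk dies if this is undefined. Let $H(a,u)$ be the probability that the walk from $a$ is at $u$, averaged over the times $0,\dots,\tau-1$. We compute this matrix exactly.

**Candidates.** A *candidate* is a set
$$C=\{u:\ H(a,u)\ge\theta,\ |X(u)|\le w_1\}$$
for some vertex $a$ and some $\theta>0$. There are $O(n^2)$ candidates.

For a cluster $Q$ and a candidate $C$, first put in a set $Z$ every vertex of $Q$ that does not lie in exactly one block of a member of $C$. Among the other vertices of $Q$, find a maximal matching of the edges joining $X(u)$ to $X(u')$, for distinct $u,u'\in C$. Add its endpoints to $Z$.

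If $|Q|>w_2$ and some candidate gives $|Z|\le|Q|/g$, we *split* $Q$. The vertices of $C\cap Q\setminus Z$ go into $U$. The nonempty sets $X(u)\cap Q\setminus Z$ for $u\in C$, and the single vertices of $Z$, become parts. Every cluster that is not split is a part.

The paid edges are those between clusters, those at the sets $Z$ of split clusters, and those at exposed vertices. A part is *large* if it has more than $w_2$ vertices. Large parts are unsplit clusters.

**Lemma 4.2.** *This is a layout for $M$. Every matching at least as large as $M$ has at most $6n/g$ paid edges.*

*Proof:* Condition (a) follows from the choice of $Z$. A free matching edge at $u\in U$ ends in the part cut from $X(u)$, which gives (b). The three kinds of paid edges contribute at most $4n/g$, $n/g$, and $2k$ edges. ∎

The next lemma shows that the walk misses almost nothing.

**Lemma 4.3.** *Let $A_0\subseteq V$ satisfy $\operatorname{odd}(G-A_0)\ge|A_0|-\varepsilon n$. Then at most $n/g$ vertices of large parts lie in $A_0$ or in components of $G-A_0$ with at most $w_1$ vertices.*

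*Proof:* *Step 1: refining $A_0$.* Any matching of $G[V']-A_0$ extends, by edges of $M$ outside $V'$, to a matching of $G-A_0$ that misses at most $|A_0\setminus V'|+2k$ further vertices. So it misses at least $|A_0\cap V'|-O(\varepsilon n)$ vertices.

By the Tutte–Berge formula, there is a set $A$ with $A_0\cap V'\subseteq A\subseteq V'$ such that $G[V']-A$ has at least $|A|-O(\varepsilon n)$ components, all factor-critical. Because of $M$, it has at most $|A|+2k$ components. In the rest of the proof, "component" refers to this graph. It suffices to count the vertices of large parts that lie in $A$ or in components of size at most $w_1$.

Call an edge of $N_i$ within $V'$ *bad* if it is fake, lies inside $A$, or leaves a component that another edge of $N_i$ also leaves. Every component is left by an edge of $N_i$, and every real leaving edge ends in $A$. Hence there are $O(T\varepsilon n)$ bad edges in all.

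*Step 2: most blocks are right.* Call $u\in A$ *good* if its edge in $N_1$ is not bad, the component $X_u$ containing $\bar u$ has at most $w_2$ vertices, and no bad edge touches $X_u\cup S(\bar u)$. The number of other vertices of $A$ is at most
$$n/w_2+O(T^2w_2^2\varepsilon n)\le2n/w_2.$$

We claim that $X(u)=X_u$ for good $u$. Exactly one edge of each $N_i$ leaves $X_u$, and a path of $N_1\cup N_i$ inside $X_u$ joins its inside end to $\bar u$. For $w\in X_u$, the set $K_w$ is too large to fit in $X_u$, so it contains one of these ends. Thus $X_u\subseteq S(\bar u)$.

As $X_u$ is factor-critical, all its vertices are reached by even paths from $\bar u$. An even path from $\bar u$ in $G[S(\bar u)]-u$ meets no bad edge. It therefore leaves a component only by an unmatched edge to $A$, and then enters another component by the only matching edge leaving that component. So it never ends in $A$. This proves the claim.

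*Step 3: the walk is smooth.* By Step 2, each $\pi_i$ maps the good vertices injectively into $A$. Extend these maps to permutations $\tilde\pi_i$ of $A$, with $\tilde\pi_1$ the identity. Define $\tilde H$ from them as $H$ was defined from the $\pi_i$. The new walk is doubly stochastic, and the two walks agree until they reach a vertex that is not good. Hence
$$\sum_{a\in A}\sum_{u\in V}|H(a,u)-\tilde H(a,u)|\le4\tau n/w_2.\tag{2}$$

If one step of the new walk raises the entropy of a distribution $q$ by $\Delta$, Pinsker's inequality gives $\|\tilde\pi_iq-q\|_1\le\sqrt{8T\Delta}$ for all $i$. The increases sum to at most $\ln n$. Averaging over time gives, for all $a\in A$ and all $i$,
$$\sum_{u\in A}|\tilde H(a,u)-\tilde H(a,\tilde\pi_i(u))|\le\sqrt{8T\ln n/\tau}.\tag{3}$$

Let $R$ be the union of the blocks of the good vertices $u$ with $|X_u|\le w_1$. These blocks are disjoint. For $v$ in the block of such a vertex $u$, put $o(v)=u$ and let $f(v)$ be the probability vector $(\tilde H(a,u))_{a\in A}$. Put $f=0$ outside $R$.

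Only $O(n/w_1)$ vertices of $A$ and $O(n/w_1)$ components lie outside $R$. So $O(Tn/w_1)$ edges of $\Gamma$ are bad or leave $R$. Every other edge on which $f$ changes joins some $X_u$ to $\pi_i(u)$. By (3),
$$\sum_{uv\in\Gamma}\|f(u)-f(v)\|_1\le nT\sqrt{8T\ln n/\tau}+O(Tn/w_1)=O(n/g^3).$$
Lemma 4.1 now gives vertices $v_Q$ with
$$\sum_Q\sum_{v\in Q}\|f(v)-f(v_Q)\|_1=O(n/g^3).\tag{4}$$
Let $\mathcal Q$ be the set of clusters with $v_Q\in R$. By (4), their union differs from $R$ in $O(n/g^3)$ vertices.

*Step 4: good candidates exist.* For $Q\in\mathcal Q$, write $m=f(v_Q)$. Choose $a$ with probability $m_a$, and let $C$ be the candidate for $a$ and $\theta=m_a/2$. Call $v\in Q$ *wrong* if $v\notin R$, if $o(v)\notin C$, or if $v$ lies in the block of a member of $C$ that is not good.

For $v\in R$, the second event has probability at most $2\sum_a|H(a,o(v))-m_a|$. Any fixed vertex $u$ lies in $C$ with probability at most $2\sum_{a\in A}H(a,u)$. All blocks involved have at most $w_1+1$ vertices. By (2), (4), and the bound on the vertices of $A$ that are not good, the expected number of wrong vertices over all of $\mathcal Q$ is
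$$O(n/g^3+w_1\tau n/w_2)=O(n/g^3).$$

Fix candidates that attain this bound. A vertex that is not wrong lies in exactly one block. There are no edges between different components, so each edge of the maximal matching has a wrong end. Thus $|Z|$ is at most twice the number of wrong vertices in $Q$.

A large part $Q$ was not split, so it has $|Z|>|Q|/g$. The large parts in $\mathcal Q$ therefore have $O(n/g^2)$ vertices in total. Hence large parts contain $O(n/g^2)$ vertices of $R$.

Finally, $|A\setminus R|=O(n/w_1)$, and only $O(n/w_2)$ components of size at most $w_1$ lie outside $R$. The total is $O(n/g^2)\le n/g$. ∎

## 5 The Matching Algorithm

Figure 2 gives the algorithm for a graph with a perfect matching. In the middle range of $k$, the assumption $k\le\varepsilon n/g$ of Section 4 holds because $\gamma_0\le1/400$.

```
procedure Match(G);
  M := ∅;
  while k := n/2 − |M| exceeds √(n/g) do
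    if k ≥ √(ng) then
      make all edges paid, with U empty and single-vertex parts;
    else
      construct the layout of Section 4;
    run Augment until M has gained at least k/(1000 λ log₂ n) edges;
  find the remaining augmenting paths one at a time by Lemma 2.1;
end.
```
Figure 2: The *Match* procedure.

Charging a large part could make many long free paths expensive. The following lemma shows that a cheap augmenting path nevertheless remains.

**Lemma 5.1.** *Let $\sqrt{n/g}<k<\sqrt{ng}$ and $h=\lceil200n/(gk)\rceil$. Then $\ell\le5h$ in every iteration of the call to Augment.*

*Proof:* Note that $h\ge4/\varepsilon$ and $kw_2\le n/g$. Suppose that an iteration begins with $\ell>5h$, and consider the first one. Let $M$ now be the current matching. By Lemma 3.2 and the stopping rule, at most $k/1000$ augmentations have been made and at most $k/1000$ parts have been charged. At most $0.03kh$ edges have been made paid to restore (b).

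Let $M^*$ be a perfect matching. Then $M\triangle M^*$ contains at least $0.999k$ disjoint augmenting paths. From each, take a longest even initial segment $P$ with $c(P)\le h/4$, and call it a *prefix*. A prefix has at least $h/4-2\ge h/5$ paid edges. We show that the prefixes cannot contain so many paid edges.

*Step 1: choosing a time.* Apply (1) at time $h$ to the real edges of $N_i$. It gives
$$\sum_Bz(B)\operatorname{def}_{N_i}(B)\le n+2\varepsilon nh\le3\varepsilon nh.$$
The value $z(B)$ is twice the length of time for which $B$ is maximal. So at some time $t\in[h/2,h]$, the sum of $\operatorname{def}_{N_i}(B)$ over all $i$ and all current blossoms $B$ is at most $3T\varepsilon n$. Fix the state at this time. Call a blossom *big* if it has more than $w_0$ vertices.

At most $1+2\operatorname{def}_{N_i}(B)$ edges of $N_i$ leave $B$. Hence at most $T(n/w_0+6\varepsilon n)$ edges of $\Gamma$ leave big blossoms. Give each big blossom its own color, and give all other vertices one further color. Apply Lemma 4.1 with the discrete metric. Each cluster gets a *main color*, and all but $n/g$ vertices have the main color of their cluster.

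*Step 2: a blossom meets at most one prefix.* Suppose that prefixes $P_1,P_2$ both meet $B$. Let $P_0$ be a cheapest even path to the base of $B$, so $c(P_0)\le h$. Let $G_0=G[B]\cup P_0\cup P_1\cup P_2$.

If $M$ were maximum in $G_0$, then $B$ would lie in one factor-critical component of the Gallai–Edmonds decomposition of $G_0$. Every even path meeting that component contains its base. This is impossible, as $P_1$ and $P_2$ are disjoint.

So $G_0$ has an augmenting path, and by Edmonds' contraction lemma [LP86] so does $G_0/B$. Lift the latter path through $B$ by a path from (S3), whose $c$-value is at most $2h$. The result costs at most $h+h/2+2h<\ell$, a contradiction.

*Step 3: many prefix vertices lie in large parts.* Discard each prefix that meets a big blossom whose color is the main color of a charged large part. By Step 2, at least $3k/4$ prefixes remain. They contain at least $0.15kh$ paid edges.

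At most $0.03kh$ of these edges were made paid to restore (b). At most $12n/g$ were paid initially, by Lemma 4.2 applied to $M$ and $M^*$. At most $kw_2\le n/g$ lie in charged parts that are not large. Since $0.12kh\ge24n/g$, the remaining prefixes have at least $11n/g$ vertices in charged large parts. By Step 1, at least $10n/g$ of these vertices lie outside big blossoms.

*Step 4: a nearly tight Tutte set.* Let $I$ be the set of inner vertices $u$ with $y(u)\le-h/4$. Delete from $M$ the edges at $I$, and consider an augmenting path $P$ for the resulting matching in $G-I$. Each end of $P$ is exposed in $M$ or is the mate of a vertex of $I$.

Extend $P$ by the matching edges at its ends, switch $M$ along it, and apply (1). Each end contributes at least $h/4$, so $c(P)\ge h/2$ and $P$ has at least $h/2$ vertices. There are thus at most $2n/h$ disjoint such paths, and every matching of $G-I$ misses at least $|I|-4n/h$ vertices. By the Tutte–Berge formula, there is a set $A_0\supseteq I$ with
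$$\operatorname{odd}(G-A_0)\ge|A_0|-\varepsilon n.$$

Call an edge of $M$ that touches $A_0$ *regular* if it leads to a component of $G-A_0$ that has at most $w_1$ vertices and no other edge of $M$ leaving it. All but at most $2k$ odd components are left by an edge of $M$. Hence only $O(n/w_1+\varepsilon n)$ matching edges touching $A_0$ are irregular.

*Step 5: the contradiction.* By (S1) and (S3), the vertices at even positions on a prefix are outer, and they have $d\le h/4$. An inner vertex $u$ on a prefix therefore has $y(u)=d(\bar u)-t\le-h/4$, and lies in $I$. Every other vertex of a prefix lies in a blossom whose base $b$ has $d(b)\le h/4$. For such a blossom, either $b$ is exposed or $\bar b\in I$.

Suppose that $\bar b\in I$, and that neither $b\bar b$ nor any matching edge in the blossom is irregular. Every vertex of the blossom is reached from $b$ by an alternating path of even length inside the blossom. This path enters components of $G-A_0$ only through regular edges. So the blossom meets no component with more than $w_1$ vertices.

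The blossoms that meet a prefix, are not big, and fail this supposition contain at most
$$w_0\cdot O(k+n/w_1+\varepsilon n)\le n/g$$
vertices. By Step 3, at least $9n/g$ vertices of large parts lie in $A_0$ or in components of $G-A_0$ with at most $w_1$ vertices. This contradicts Lemma 4.3. ∎

**Theorem 5.2.** *There is an absolute constant $\gamma>0$ such that a maximum cardinality matching in any $n$-vertex graph can be found deterministically in $O(n^{1/2-\gamma})$ time on a CRCW PRAM with $n^{O(1)}$ processors.*

*Proof:* First suppose that $G$ has a perfect matching. Choose $\gamma_0\le1/400$ small enough that the construction of Section 4 takes $O(n^{1/4})$ time. The while loop of *Match* is executed $O(\lambda\log^2n)$ times.

If $k\ge\sqrt{ng}$, at least $k/2$ disjoint augmenting paths exist in every iteration of *Augment*, so $\ell\le2n/k\le2\sqrt{n/g}$. Otherwise Lemma 5.1 gives $\ell=O(\sqrt{n/g})$. By Lemma 3.2, each call has $O(\sqrt{n/g})$ phases, and each phase takes polylogarithmic time. At most $\sqrt{n/g}$ augmentations remain after the loop. The total time is
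$$\big(\sqrt{n/g}+n^{1/4}\big)\log^{O(1)}n=O(n^{1/2-\gamma}),\qquad\gamma=\gamma_0/3.$$

For an arbitrary graph and each $0\le j\le n/2$, add $n-2j$ new vertices, adjacent to all of $V$ and not to each other. The new graph has a perfect matching exactly when $G$ has a matching of size $j$. Run *Match* on all these graphs in parallel, and stop any run that fails or exceeds the resource bounds. The largest $j$ for which a perfect matching is returned gives a maximum matching of $G$. ∎
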